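\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{definition}[theorem]{\indent Definition}
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{remark}[theorem]{\indent Remark}
\newtheorem{example}[theorem]{\indent Example}
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}
\allowdisplaybreaks

\begin{document}

\title{\bf Deterministic Dynamic Stackelberg Games:\\ Critical Strength of a Time-Consistent Leader}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} This paper asks how weak the leader of a discrete-time linear-quadratic Stackelberg game must be for a time-consistent open-loop equilibrium to be guaranteed. The follower re-optimizes from the date of any deviation, and his weights on the state and on his own control are assumed to dominate the leader's. The leader's strength is the squared gain from her control to his weighted state. Consider games with $n$ states and horizon $N$ in which the follower's terminal weight is the stabilizing solution of his algebraic Riccati equation. As $n,N\to\infty$ at any relative rate, the critical strength is shown to be asymptotic to
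\[
\frac1n\Big(\sum_{j\in\mathbb Z}N^{-j^2/(2n)}\Big)^2 .
\]
This passes from $1/n$ for long horizons to $2\pi/\log N$ for large dimensions. For arbitrary terminal weights, the formula remains asymptotically exact in these two extremes, and is asymptotically correct within a factor $1.181$ between them. Well below the critical strength, the equilibrium can already cost the leader arbitrarily many times more than doing nothing.

\section{Introduction}

The leader of an open-loop Stackelberg game announces a whole control sequence, and the follower answers it optimally. Since the 1970s it has been known that the leader will generally wish to revise her announcement later \cite{Simaan,Kydland}. A remedy going back to Strotz \cite{Strotz} treats her as a different player at each date; see \cite{Hu} for its open-loop form in linear-quadratic (LQ, for short) control. Moon and Yang \cite{Moon} apply this remedy to mean-field Stackelberg differential games. Ni, Liu and Zhang \cite{Ni} formulate it as a two-tier game for deterministic LQ systems in discrete time, which is the setting of this paper.

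In these works, existence is expressed through nonsymmetric Riccati-like equations. Their solvability is checked numerically in \cite{Moon}, and the criterion of \cite{Ni} asks that certain recursively generated matrices be invertible. L\"u, Ma and Wang \cite{Lu}, who obtain global solvability results for closed-loop equilibria, note that solvability of the open-loop equations of \cite{Moon} is still unclear. For simultaneous-move games, sufficient conditions of weak-coupling type are available \cite{Bensoussan,Okano}.

It is therefore natural to ask whether a leader with little influence on the system always has a time-consistent plan, and whether that plan does her little harm. Two observations suggest a positive answer. Firstly, a leader with no influence simply stays idle. Secondly, the precommitted solution always exists, and the open-loop Nash equilibrium exists under a small-gain condition that involves neither the dimension nor the horizon (Remark \ref{rem-compare}). Nevertheless, no such uniform statement holds for the time-consistent solution. Each self of the leader disregards what the follower has already done in anticipation of her action. This cuts the follower's response along its diagonal, and a triangular part of a small matrix can be large. The results, all under Assumption (H) of Section \ref{sec-game}, are as follows.

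\begin{itemize}
\item[1.] A unique equilibrium exists if the leader's strength $\rho$ satisfies $\rho\min\{n,\frac{1}{2\pi}\log N+2\}<1$. Neither leading constant can be improved (Theorems \ref{thm-general} and \ref{thm-main}).

\item[2.] Suppose that the follower's terminal weight is his stabilizing Riccati solution. Then the reciprocal of the critical strength is $\kappa+O(\log(2+\kappa))$, uniformly in $n$ and $N$. Here $\kappa=n/\vartheta(N^{-1/(2n)})^2$, and $\vartheta$ is Jacobi's theta function (Theorem \ref{thm-main}). This is the main result.

\item[3.] In the same class, if $\kappa\to\infty$ and $\rho\kappa\to0$, the leader's worst normalized loss against precommitment is asymptotic to $\rho\kappa^2$. Staying idle loses at most $\rho$ (Theorem \ref{thm-price}).
\end{itemize}

The analytic core is Theorem \ref{thm-rational}, an inequality for rational functions whose two limiting cases are classical. Triangular truncation of $N\times N$ matrices has norm asymptotic to $\frac1\pi\log N$ \cite{Kwapien,Angelos}. The principal part of a function with $n$ poles in the disc is at most $O(n)$ times its boundary maximum \cite{Gonchar,Grigoryan}, and the gain of a stable system of order $n$ without feedthrough is at most $2n$ times its Hankel norm \cite{Glover}. To our knowledge, the law joining these two cases is new. The extremal games use geometrically spaced zeros, a device familiar from rational approximation \cite{Newman}.

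Section \ref{sec-game} describes the game and explains a correction that the definition in \cite{Ni} needs. Section \ref{sec-main} states the results, and Section \ref{sec-proofs} proves them. An example and a conclusion follow in Sections \ref{sec-example} and \ref{sec-conclusion}.

\emph{Notations}. Let $N\ge2$, $\mathbb T_t=\{t,\dots,N-1\}$ and $\mathbb T=\mathbb T_0$. The restriction of a control $v$ to $\mathbb T_k$ is $v|_{\mathbb T_k}$. Matrices carry the spectral norm, and a matrix is stable if its spectral radius is less than $1$. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants.

\section{Stackelberg game}\label{sec-game}

The follower chooses $u$ and the leader chooses $v$ in the system
\begin{equation}\label{system}
X_{k+1}=AX_k+B_1u_k+B_2v_k,\qquad X_t=x\in\mathbb R^n,\quad k\in\mathbb T_t .
\end{equation}
They minimize $J_1$ and $J_2$, respectively, where
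\begin{equation}\label{cost}
J_i(t,x;u,v)=\sum_{k=t}^{N-1}\big(X_k^TQ_iX_k+u_k^TR_iu_k+v_k^TW_iv_k\big)+X_N^TG_iX_N .
\end{equation}
The follower's Riccati recursion starts from $P_N=G_1$ and reads
\[
M_k=R_1+B_1^TP_{k+1}B_1,\quad H_k=M_k^{-1}B_1^TP_{k+1}A,\quad
\widetilde A_k=A-B_1H_k,\quad P_k=Q_1+A^TP_{k+1}\widetilde A_k .
\]
The following is assumed throughout.

\medskip
{\bf (H)} All weights are nonnegative definite, $W_2$ and all $M_k$ are positive definite, and
\[
Q_2\preceq Q_1,\qquad R_2\preceq R_1,\qquad G_2\preceq G_1 .
\]

If $Q_1,R_1,G_1$ are positive definite, the last three inequalities are only a normalization: they hold after $J_1$ is multiplied by a constant, which changes no decision.

Under (H), $J_1(t,x;\cdot,v)$ has a unique minimizer $\alpha^t(x,v)$. The precommitted leader minimizes the strictly convex function
\[
\mathcal J(v)=J_2(0,x;\alpha^0(x,v),v).
\]
In \cite[Definition 3.1]{Ni}, the leader's self at date $k$ may change only $v_k$. She evaluates the changed sequence $v'$ from the current state, against the control $\alpha^t(x,v')|_{\mathbb T_k}$, which is computed from the initial date $t$. Theorem 3.12 there asserts that the resulting solution is weakly time-consistent, that is, its tails solve the games restarted along its trajectory. However, the coefficients of its stationary condition depend on $t$, and the assertion can fail.

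\begin{example}\label{ex-anchor}
Let $N=3$ and $A=B_1=B_2=R_1=W_2=G_1=G_2=1$, with the other weights zero. Test the solution of \cite{Ni} for time consistency.
\end{example}

\emph{Solution.} The follower plays $u_k=-X_3=-(x+\sum_jv_j)/(4-t)$. Adding $\delta$ to $v_k$ changes each $u_j$ by $-\delta/(4-t)$, and self $k$ counts $3-k$ of these changes. Her stationary condition is $v_k=-\frac{k-t+1}{4-t}X_3$. For $t=0$ this gives $X_3=2x/11$ and $v_1=-X_3/2$, while the game restarted at $t=1$ requires $v_1=-X_3/3$. Consistency fails for every $x\ne0$. \hfill$\square$

\section{Critical strength}\label{sec-main}

\subsection{Definition}

Consistency is restored when the follower's response is recomputed at the date of the deviation. The same convention underlies the continuous-time equations of \cite{Moon}.

\begin{definition}\label{def-eq}
A pair $(u^*,v^*)$ with state $X^*$ is a time-consistent open-loop equilibrium (equilibrium, for short) for $(t,x)$ if
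\begin{itemize}
\item[i)] $u^*=\alpha^t(x,v^*)$;
\item[ii)] for each $k\in\mathbb T_t$, the vector $v_k^*$ minimizes $J_2(k,X_k^*;\alpha^k(X_k^*,v'),v')$ over $v_k$, where $v'=(v_k,v^*|_{\mathbb T_{k+1}})$.
\end{itemize}
\end{definition}

\begin{remark}\label{rem-forced}
By the follower's principle of optimality, every tail of an equilibrium is an equilibrium. At $k=t$, condition ii) coincides with that of \cite{Ni}. Hence every solution in the sense of \cite{Ni} that is weakly time-consistent satisfies Definition \ref{def-eq}. In particular, the games without equilibrium constructed below have no time-consistent solution in that sense either.
\end{remark}

From now on $t=0$.

\begin{definition}
The strength $\rho$ of the leader is the least nonnegative number such that, for $x=0$, $u=0$ and all $v$,
\[
\sum_{k\in\mathbb T}X_k^TQ_1X_k+X_N^TG_1X_N\le\rho\sum_{k\in\mathbb T}v_k^TW_2v_k .
\]
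A game is stationary if $P_k=G_1$ for all $k$ and the constant matrix $\widetilde A=\widetilde A_k$ is stable.

Consider the games satisfying (H), with horizon $N$, at most $n$ states and any numbers of inputs, that fail to have a unique equilibrium for some $x$. The critical strength $\rho_*(n,N)$ is the infimum of their strengths, and $\rho^s_*(n,N)$ is the infimum over the stationary ones. An empty infimum is $\infty$.
\end{definition}

Stationarity says that the follower's terminal cost is his infinite-horizon continuation value. It places no further restriction on the leader's weights.

\subsection{Characterizations}

After a linear change of the leader's input, $W_2=I$. Stack the vectors $y_k=(Q_1^{1/2}X_k,R_1^{1/2}u_k)$, $k\in\mathbb T$, and $y_N=G_1^{1/2}X_N$ into the output
\[
y=\mathcal Ex+\mathcal Fu+\mathcal Gv .
\]
Then $\rho=\|\mathcal G\|^2$, and the follower minimizes $|y|^2$. By (H), $J_2=y^T\Theta y+|v|^2$ for a block diagonal matrix with $0\preceq\Theta\preceq I$.

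Let $U_i\omega$ be the output for $x=0$, $v=0$ and
\[
u_j=0\ \ (j<i),\qquad u_i=M_i^{-1/2}\omega,\qquad u_j=-H_jX_j\ \ (j>i).
\]
Put $U=(U_0,\dots,U_{N-1})$, $S=(I-UU^T)\mathcal G$ and $y^0=(I-UU^T)\mathcal Ex$. Let $\Psi$ be the strictly upper block triangular part of $U^T\mathcal G$. Its block $\Psi_{ik}$ measures how the follower prepares at date $i$ for the action $v_k$. The submatrices $(\Psi_{ik})_{i<j\le k}$, $0<j<N$, are called the corners of $\Psi$.

\begin{proposition}\label{prop}
The following statements hold.
\begin{itemize}
\item[i)] Each corner of $\Psi$ has norm at most $\sqrt\rho$ and rank at most $n$, and
\begin{equation}\label{Psi}
\Psi_{ik}=M_i^{-1/2}B_1^T\widetilde A_{i+1}^T\cdots\widetilde A_k^TP_{k+1}B_2,\qquad i<k .
\end{equation}
\item[ii)] The pair $(\alpha^0(x,v),v)$ is an equilibrium if and only if
\begin{equation}\label{stationary}
v+(S+U\Psi)^T\Theta y=0,\qquad y=y^0+Sv .
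\end{equation}
\item[iii)] If $K\ge0$, $\|\Psi\|\le2K\sqrt\rho$ and $K\rho<1$, there is a unique equilibrium for each $x$, and
\begin{equation}\label{loss}
\mathcal J(v^*)-\min\mathcal J\le\rho K^2\Big(\frac{1+\rho}{1-K\rho}\Big)^2x^TP_0x .
\end{equation}
\end{itemize}
\end{proposition}

\begin{remark}\label{rem-compare}
Replacing $\Psi$ by $0$ in (\ref{stationary}) gives the precommitted solution. Replacing it by the whole matrix $U^T\mathcal G$ gives the open-loop Nash equilibrium. The proof of iii), with $K=1/2$, shows that the latter exists uniquely whenever $\rho<2$.
\end{remark}

\begin{theorem}\label{thm-general}
Let (H) hold and $\ell=\frac1{2\pi}\log N$. Then $\|\Psi\|\le2\sqrt\rho\,\min\{n,\ell+2\}$. Consequently, a unique equilibrium exists for every $x$ if $\rho\min\{n,\ell+2\}<1$. This remains true for time-varying coefficients.
\end{theorem}

To describe the threshold itself, define for real $n,\ell>0$
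\begin{equation}\label{kappa}
\kappa(n,\ell)=\frac{n}{\vartheta(e^{-\pi\ell/n})^2},\qquad \vartheta(q)=\sum_{j\in\mathbb Z}q^{j^2}.
\end{equation}
For $0<\mu<1$, write $\mu'=\sqrt{1-\mu^2}$ and $\mathcal I(\mu)=\int_0^{\pi/2}\sqrt{(\mu^2-\sin^2\tau)_+}\,d\tau$.

\begin{lemma}\label{lem-kappa}
One has
\begin{equation}\label{variational}
\kappa(n,\ell)=\min_{0<\mu<1}\big[n\mathcal I(\mu)+\ell\mathcal I(\mu')\big].
\end{equation}
Thus $\kappa$ is symmetric, and it is nondecreasing and $1$-Lipschitz in each variable. With $p=\min\{n,\ell\}$, one has $p/1.181\le\kappa\le p$. If $\max\{n,\ell\}\ge p^2$, then $\kappa\ge p-C$.
\end{lemma}

\begin{theorem}\label{thm-rational}
Let $\psi(z)=\sum_{d\ge1}t_dz^d$ with $t_d=b^TZ^{d-1}c$, where $b,c\in\mathbb C^n$ and $Z\in\mathbb C^{n\times n}$ is stable. If the Hankel matrix $(t_{i+j-1})_{i,j\ge1}$ has norm at most $1$, then
\[
|\psi(z)|\le2\kappa\Big(n,\frac1{2\pi}\log\frac{1+|z|}{1-|z|}\Big)+1,\qquad 0<|z|<1 .
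\]
\end{theorem}

This inequality and a matching family of games give the main result.

\begin{theorem}\label{thm-main}
Let $n\ge1$, $N\ge2$, $\ell=\frac1{2\pi}\log N$ and $\kappa=\kappa(n,\ell)$.
\begin{itemize}
\item[i)] For stationary games,
\[
\Big|\frac1{\rho_*^s(n,N)}-\kappa\Big|\le C\log(2+\kappa).
\]
\item[ii)] For arbitrary terminal weights,
\[
\kappa-C\log(2+\kappa)\le\frac1{\rho_*(n,N)}\le\min\{n,\ell+2\}\le1.181\,\kappa+2 .
\]
In particular, as $n,N\to\infty$, one has $\rho_*\sim1/n$ if $n=o(\log N)$, and $\rho_*\sim2\pi/\log N$ if $\log N=o(n)$.
\end{itemize}
For large $\kappa$, the lower bounds come from stationary games with stable $A$ and scalar controls that have no equilibrium for some initial state.
\end{theorem}

By Lemma \ref{lem-kappa}, the dimension $n$ and the quantity $\frac1{2\pi}\log N$ enter the leading term symmetrically.

\subsection{About the price of time consistency}

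Let $L(\varrho;n,N)$ be the supremum of $\mathcal J(v^*)-\min\mathcal J$ over the equilibria of stationary games satisfying (H), with horizon $N$, at most $n$ states, strength at most $\varrho$, and $x^TP_0x\le1$.

\begin{theorem}\label{thm-price}
Let $\varrho>0$, and let $\kappa$ be as in Theorem \ref{thm-main}. If $\kappa\to\infty$ and $\varrho\kappa\to0$, then
\[
L(\varrho;n,N)=(1+o(1))\,\varrho\kappa^2 .
\]
In all these games, the idle control satisfies $\mathcal J(0)\le1$ and $\mathcal J(0)-\min\mathcal J\le\varrho$.
\end{theorem}

For instance, take $\varrho=\kappa^{-3/2}$ with $\kappa$ large. The equilibrium is unique, and staying idle is almost optimal and costs at most $1$. Yet the equilibrium can cost the leader about $\sqrt\kappa$.

\section{Proofs}\label{sec-proofs}

\subsection{Proof of Proposition \ref{prop}}

For two trajectories with $v=0$ on $\mathbb T_j$, completion of squares gives
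\begin{equation}\label{squares}
\sum_{k=j}^Ny_k^Ty_k'=X_j^TP_jX_j'+\sum_{k=j}^{N-1}(u_k+H_kX_k)^TM_k(u_k'+H_kX_k').
\end{equation}
Hence $U^TU=I$. The matrix $\Pi_k=\sum_{i\ge k}U_iU_i^T$ is the orthogonal projection onto the outputs $\mathcal Fu$ of controls that vanish before $k$. The follower's response therefore produces $y=y^0+Sv$, and $|y^0|^2=x^TP_0x$.

i) Let $\mathcal G_k$ be the $k$th block column of $\mathcal G$. The output $\mathcal G_k\delta$ vanishes up to date $k$, and its state at date $k+1$ is $B_2\delta$. So (\ref{squares}) with $j=k+1$ yields (\ref{Psi}). By this formula, every corner factors through $\mathbb R^n$. Every corner is also a submatrix of $U^T\mathcal G$, whose norm is at most $\sqrt\rho$.

ii) Suppose that self $k$ adds $\delta$ to $v_k$ and the follower re-optimizes on $\mathbb T_k$. The output becomes
\[
(I-\Pi_k)(y+\mathcal G_k\delta)=y+(I-\Pi_k)\mathcal G_k\delta ,
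\]
and it is unchanged before $k$. Her cost is strictly convex in $\delta$. Thus $\delta=0$ is optimal exactly when $v_k+\mathcal G_k^T(I-\Pi_k)\Theta y=0$. Finally, $(I-\Pi_k)\mathcal G_k$ is the $k$th block column of $S+U\Psi$.

iii) If $U^Ty=0$, then $|U^T\Theta y|=|U^T(\Theta-\frac12I)y|\le\frac12|y|$. This applies to $Sv$, to $y^0$ and to their sum. Therefore
\[
v^T(S+U\Psi)^T\Theta Sv\ge-K\rho|v|^2,\qquad |(S+U\Psi)^T\Theta y^0|\le(1+K)\sqrt\rho\,|y^0| .
\]
So (\ref{stationary}) has a unique solution, and it satisfies
\[
|v^*|\le\frac{(1+K)\sqrt\rho}{1-K\rho}|y^0|,\qquad |y|\le\frac{1+\rho}{1-K\rho}|y^0| .
\]
For every $v$, the quadratic function $\mathcal J$ satisfies
\begin{equation}\label{gap}
\mathcal J(v)-\min\mathcal J=\gamma^T(I+S^T\Theta S)^{-1}\gamma,\qquad \gamma=v+S^T\Theta(y^0+Sv).
\end{equation}
At the equilibrium, $\gamma=-\Psi^TU^T\Theta y$, so $|\gamma|\le K\sqrt\rho\,|y|$. This proves (\ref{loss}). \hfill$\square$

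\subsection{Proof of Theorem \ref{thm-general}}

The case $\rho=0$ is trivial. To bound $\|\Psi\|$, we scale $B_2$ so that $\rho=1$.

\emph{Step 1: the bound $2n$.} Take unit block vectors $w=(w_i)$ and $v=(v_k)$, and ignore their zero blocks. Divide $[0,1]$ into consecutive intervals $E_i$ of lengths $|w_i|^2$, and also into consecutive intervals $F_k$ of lengths $|v_k|^2$. For $0\le\sigma\le2$, put
\[
a_{ik}(\sigma)=\frac{|E_i\cap(\sigma-F_k)|}{|w_i||v_k|},\qquad
b_{ik}=\frac{w_i^T\Psi_{ik}v_k}{|w_i||v_k|}.
\]
The matrix $a(\sigma)$ represents a reflection of $L^2(\mathbb R)$ between two orthonormal systems, so it is a contraction. Also $\int_0^2a_{ik}\,d\sigma=|w_i||v_k|$, whence
\[
w^T\Psi v=\int_0^2\sum_{i<k}b_{ik}a_{ik}(\sigma)\,d\sigma .
\]
Fix $\sigma$. If $i<i'$ and $k<k'$, then $a_{ik}$ and $a_{i'k'}$ cannot both be nonzero. Among the pairs $i<k$ with $a_{ik}\ne0$, if there are any, let $j$ be the least value of $k$. All these pairs then satisfy $i<j\le k$. So the integrand pairs one corner of $b$ with a contraction. That corner has rank at most $n$ and norm at most $1$, hence trace norm at most $n$. It follows that $\|\Psi\|\le2n$.

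\emph{Step 2: damping.} For $0<r<1$, let $\Psi_r=(r^{k-i}\Psi_{ik})$. We claim that
\begin{equation}\label{damping}
\|\Psi-\Psi_r\|\le1+\log_2\big(1+N(1-r)\big).
\end{equation}
Cut each gap between consecutive dates independently with probability $1-r$, obtaining $J$ intervals. Keep only those blocks of $\Psi$ whose two indices lie in different intervals. This random matrix has mean $\Psi-\Psi_r$. Repeated bisection of the list of intervals writes it as a sum of $\lceil\log_2J\rceil$ matrices, each a direct sum of submatrices of corners. Its norm is thus at most $1+\log_2J$, and Jensen's inequality gives (\ref{damping}).

\emph{Step 3: the bound $2\ell+4$.} For a function $F$ on the unit circle, put
\[
\Lambda_r(F)=\sum_{d\ge1}\widehat F(d)r^d=\frac1{2\pi}\int_0^{2\pi}F(e^{\ii\tau})k_r(\tau)\,d\tau,\qquad
k_r(\tau)=\frac{re^{-\ii\tau}}{1-re^{-\ii\tau}} .
\]
The function $1+2\re k_r$ is the Poisson kernel, and $\im k_r=-r\sin\tau/|1-re^{\ii\tau}|^2$. With respect to $d\tau/2\pi$, this gives
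\begin{equation}\label{kernel}
\|\re k_r\|_1\le1,\qquad\|\im k_r\|_1=\frac1\pi\log\frac{1+r}{1-r}.
\end{equation}
The matrix $F(z)=(z^{k-i}U_i^T\mathcal G_k)_{i,k}$ is a contraction for $|z|=1$, and $\Lambda_r(F)=\Psi_r$. For $r_1=(N-1)/(N+1)$, we get $\|\Psi_{r_1}\|\le2\ell+1$. By (\ref{damping}), $\|\Psi\|\le2\ell+4$.

Existence and uniqueness follow from Proposition \ref{prop}. Time invariance has been used neither there nor here. \hfill$\square$

\subsection{Proof of Lemma \ref{lem-kappa}}

Let $\mathbf K,\mathbf E$ be the complete elliptic integrals of modulus $\mu$, and $\mathbf K',\mathbf E'$ those of modulus $\mu'$. We use the identities of Legendre and Jacobi \cite[Chapters 21--22]{WW}:
\[
\mathbf E\mathbf K'+\mathbf E'\mathbf K-\mathbf K\mathbf K'=\frac\pi2,\qquad
\mathbf K'=\frac\pi2\,\vartheta\big(e^{-\pi\mathbf K/\mathbf K'}\big)^2 .
\]
The substitution $\sin\tau=\mu\sin\varphi$ gives $\mathcal I(\mu)=\mathbf E-\mu'^2\mathbf K$ and $d\mathcal I/d(\mu^2)=\mathbf K/2$. Hence the bracket in (\ref{variational}) has derivative $(n\mathbf K-\ell\mathbf K')/2$ with respect to $\mu^2$. The ratio $\mathbf K/\mathbf K'$ increases from $0$ to $\infty$, so the minimum occurs at $\mathbf K/\mathbf K'=\ell/n$. Its value is
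\[
\frac n{\mathbf K'}\big(\mathbf E\mathbf K'+\mathbf E'\mathbf K-\mathbf K\mathbf K'\big)=\frac{\pi n}{2\mathbf K'}=\kappa(n,\ell).
\]
Symmetry follows, and so do monotonicity and the Lipschitz bounds, because $0\le\mathcal I\le1$. By symmetry, $\kappa=p/\vartheta(e^{-\pi\max\{n,\ell\}/p})^2$. The remaining claims follow from $\vartheta(e^{-\pi})^2=1.1803\ldots$ and from $\vartheta(e^{-\pi p})=1+O(e^{-\pi p})$ for $p\ge1$. The last claim is trivial for $p<1$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm-rational}}

The idea is to split the identity function of the disc into an average of logarithms, which is controlled by $n$, and a remainder with small real part, which is controlled by (\ref{kernel}).

By scaling and a limit, we may assume that the Hankel norm is less than $1$. By rotations, we may assume that the point is $r\in(0,1)$ and that $\psi(r)=\ii|\psi(r)|$. In this proof, $\ell=\frac1{2\pi}\log\frac{1+r}{1-r}$.

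Nehari's theorem \cite{Nehari} states that the Hankel norm is the least sup norm of a function $\phi_0$ on the circle with $\widehat\phi_0(d)=t_d$ for all $d\ge1$. Take such a minimizer, and add to $\psi$ a Fej\'er mean of $\phi_0-\psi$ of high order. Fej\'er means do not increase the sup norm, and those of $\psi$ converge uniformly. We thus obtain
\[
\phi(z)=\psi(z)+(\text{a polynomial in }1/z),\qquad\|\phi\|_\infty<1,\qquad\Lambda_r(\phi)=\psi(r).
\]

\emph{Step 1: logarithms.} Let $|a|=1$. The function $\det(I-zZ)(1-a\phi(z))$ is a Laurent polynomial with no power above $z^n$. It has no zeros on the circle, and its winding number is $0$. It therefore equals
\[
\text{const}\cdot\prod_{j=1}^n(1-z_jz)\prod_j(1-w_j/z),\qquad|z_j|<1,\quad|w_j|<1,
\]
where some $z_j$ may vanish. The same holds with $-a$ in place of $a$, and the determinant cancels in the quotient. The functional $\Lambda_r$ annihilates constants and each $\log(1-w_j/z)$. It sends $\log(1-z_jz)$ to $\log(1-z_jr)$, whose imaginary part lies in $(-\pi/2,\pi/2)$. There are $2n$ such terms, so
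\begin{equation}\label{logs}
\Big|\im\Lambda_r\Big(\log\frac{1+a\phi}{1-a\phi}\Big)\Big|\le\pi n .
\end{equation}
Fix $\mu=\sin\tau_0$ with $0<\tau_0<\pi/2$. For $|w|<1$, define
\[
h(w)=\frac1\pi\int_{-\pi/2}^{\pi/2}\sqrt{(\mu^2-\sin^2\tau)_+}\;\log\frac{1+e^{-\ii\tau}w}{1-e^{-\ii\tau}w}\,d\tau .
\]
By (\ref{logs}),
\begin{equation}\label{part1}
|\im\Lambda_r(h\circ\phi)|\le2n\mathcal I(\mu).
\end{equation}

\emph{Step 2: the remainder $\widetilde h(w)=w-h(w)$.} With principal square roots, put
\[
D(w)=\frac{(1-e^{2\ii\tau_0}w^2)^{1/2}(1-e^{-2\ii\tau_0}w^2)^{1/2}}{2w}.
\]
This function is odd, $D(1)=\mu$, $D(\ii)=-\ii\mu'$, and $D(e^{\ii\tau})^2=\mu^2-\sin^2\tau$. Hence
\[
D(e^{\ii\tau})=\sgn(\cos\tau)\sqrt{(\mu^2-\sin^2\tau)_+}-\ii\sgn(\sin\tau)\sqrt{(\sin^2\tau-\mu^2)_+}\,.
\]
The function $D(w)+(w-1/w)/2$ is analytic in the disc, continuous on its closure, and zero at the origin. Its real part on the circle is $\re D$. Schwarz's integral formula, with $\tau$ and $\tau+\pi$ paired, gives
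\[
D(w)+\frac{w-1/w}2=\frac1\pi\int_{-\pi/2}^{\pi/2}\sqrt{(\mu^2-\sin^2\tau)_+}\;\frac{2e^{-\ii\tau}w}{1-e^{-2\ii\tau}w^2}\,d\tau=wh'(w).
\]
So $\widetilde h$ is continuously differentiable up to the circle, and
\[
\frac d{d\tau}\widetilde h(e^{\ii\tau})=\ii(\cos\tau-D)=\im D+\ii(\cos\tau-\re D).
\]
Since $\widetilde h$ is odd with real coefficients, $\re\widetilde h(\pm\ii)=0$ and $\im\widetilde h(\pm1)=0$. Over each quadrant, $|\im D|$ has integral $\mathcal I(\mu')$, while $|\cos\tau-\re D|\le|\cos\tau|$. Integrating and using the maximum principle, we get
\[
|\re\widetilde h|\le\mathcal I(\mu'),\qquad|\im\widetilde h|\le1
\]
throughout the disc. By (\ref{kernel}), $|\im\Lambda_r(\widetilde h\circ\phi)|\le2\ell\mathcal I(\mu')+1$. Together with (\ref{part1}), this yields
\[
|\psi(r)|=\im\Lambda_r(\phi)\le2\big[n\mathcal I(\mu)+\ell\mathcal I(\mu')\big]+1 .
\]
Now minimize over $\mu$ and apply (\ref{variational}). \hfill$\square$

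\subsection{Proof of Theorem \ref{thm-main}: upper bounds}

The upper bounds in ii) follow from Theorem \ref{thm-general} and Lemma \ref{lem-kappa}. By Proposition \ref{prop}, the one in i) follows once we show that stationary games satisfy
\begin{equation}\label{sharp}
\|\Psi\|\le\sqrt\rho\,\big(2\kappa+C\log(2+\kappa)\big).
\end{equation}
As $\kappa$ is nondecreasing, we may assume that there are exactly $n$ states. Scale so that $\rho=1$. If $\max\{n,\ell\}\ge\min\{n,\ell\}^2$, then (\ref{sharp}) follows from Theorem \ref{thm-general} and Lemma \ref{lem-kappa}. Otherwise $\ell>1$, $n<\ell^2\le N-1$ and $n+\ell\le3\kappa^2$, which we now assume.

By (\ref{Psi}), $\Psi_{ik}=t_{k-i}$ with $t_d=M_0^{-1/2}B_1^T(\widetilde A^T)^dG_1B_2$. We know that $\|t_d\|\le1$ for $1\le d<N$, and we need a bound beyond the horizon. Put $\Delta=\lfloor(N-1)/n\rfloor$. Write the remainder of $\zeta^j$ modulo the characteristic polynomial of $(\widetilde A^T)^\Delta$ in Newton's interpolation form. The nodes lie in the unit disc. So the divided difference of order $p$ has modulus at most $\binom jp$, and the corresponding Newton polynomial has coefficients of total modulus at most $2^p$. The remainder thus has coefficients of total modulus at most $3^j$. By the Cayley--Hamilton theorem, for $1\le a\le\Delta$,
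\[
\|t_{a+j\Delta}\|\le3^j\max_{0\le p<n}\|t_{a+p\Delta}\|\le3^j .
\]
With $r_0=3^{-1/\Delta}N^{-4/N}$, it follows that $\|r_0^dt_d\|\le N^{-4d/N}$ for all $d\ge1$.

Consider the infinite block Hankel matrix of the sequence $r_0^dt_d$. Its leading $\lfloor N/2\rfloor\times\lfloor N/2\rfloor$ part is obtained from a submatrix of a corner of $\Psi$ by reversing the block rows and multiplying by diagonal contractions. So this part has norm at most $1$. By Schur's test, the rest has norm at most $\sum_{d\ge N/2}N^{-4d/N}\le1/N$.

Apply Theorem \ref{thm-rational} on $|z|=r_1=(N-1)/(N+1)$ to the sequences $r_0^d\,\xi^*t_d\eta/(1+1/N)$, where $\xi,\eta$ are complex unit vectors. With $r=r_0r_1$, the block Toeplitz matrix $\Psi_r$ then satisfies
\[
\|\Psi_r\|\le\sup_{|z|=r}\Big\|\sum_{d\ge1}t_dz^d\Big\|\le(1+1/N)(2\kappa+1)\le2\kappa+2 .
\]
Finally, $N(1-r)\le C(n+\ell)\le C\kappa^2$. So (\ref{damping}) gives (\ref{sharp}). \hfill$\square$

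\subsection{Proof of Theorem \ref{thm-main}: lower bounds}\label{sec-lower}

Since $\rho_*\le\rho_*^s$, it suffices to construct stationary games. We may assume that $\kappa$ exceeds a large absolute constant, as the lower bounds are otherwise trivial. Then $m=\min\{n-5,\lfloor\ell^2\rfloor\}$ satisfies $m\ge2$ and $m^7<N$. Put
\[
q=\Big(\frac{m^7}N\Big)^{1/(2m)},\quad \nu_j=\frac{q^j}m\ \ (0\le j\le2m-2),\quad
\beta=\frac{m^5}N,\quad\sigma=\frac mN,\quad r=\frac{1-\sigma}{1+\sigma}.
\]
Note that $m\beta\le\nu_j\le1/m$. By Lemma \ref{lem-kappa}, $\kappa(m,\ell)\ge\kappa-C$ and $m\le2\kappa^2$. Therefore
\begin{equation}\label{choice}
\frac m{\vartheta(q)^2}=\kappa\Big(m,\ell-\frac7{2\pi}\log m\Big)\ge\kappa-C\log(2+\kappa).
\end{equation}

\emph{Step 1: the game.} Let $z$ be the unit delay, so that square summable sequences are elements of the Hardy space $H^2$, with norm $\|\cdot\|_2$. With $s=(1-z)/(1+z)$, define
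\[
f=\prod_{j\ \rm even}\frac{\nu_j-s}{\nu_j+s},\qquad g=\prod_{j\ \rm odd}\frac{\nu_j-s}{\nu_j+s},\qquad\lambda=\frac\beta{\beta+s}.
\]
Each factor of $f$ and $g$ has the form $(z-a)/(1-az)$ with $0<a<1$. Thus $f=p_f/d_f$ and $g=p_g/d_g$ are Blaschke products of degrees $m$ and $m-1$, with $d_f(0)=d_g(0)=1$. On the circle, $|\lambda|^2+|1-\lambda|^2=1$.

Let the scalar controls drive two signals,
\[
w^{(1)}=z\frac{p_f}{d_g}\,u+z\frac{p_g}{d_g}(1-\lambda)\,v,\qquad w^{(2)}=z\lambda v .
\]
The filter $\lambda$ needs one state, and the delay in $w^{(2)}$ needs one more. The observer form with inputs $u$ and $(1-\lambda)v$ realizes $w^{(1)}$ with $m+1$ states. Both signals are then state coordinates. Append the two states
\[
\xi^{(i)}_{k+1}=r\xi^{(i)}_k+\sqrt{1-r^2}\,w^{(i)}_k,\qquad i=1,2 .
\]
This is a system (\ref{system}) with $m+5\le n$ states and stable $A$. Set $W_2=1$, let $R_1,R_2,W_1,Q_2$ be zero, and define $Q_1$ by
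\begin{equation}\label{lossless}
X_k^TQ_1X_k=\sum_{i=1}^2\big(\sqrt{1-r^2}\,\xi_k^{(i)}-rw_k^{(i)}\big)^2
=\sum_{i=1}^2\Big[(w_k^{(i)})^2+(\xi_k^{(i)})^2-(\xi_{k+1}^{(i)})^2\Big].
\end{equation}
Let $x^TG_1x$ be the minimum of $\sum_{k\ge0}X_k^TQ_1X_k$ over $u\in H^2$, with $v=0$ and $X_0=x$. By (\ref{lossless}), this sum is $\sum_i[(\xi_0^{(i)})^2+\|w^{(i)}\|_2^2]$. The minimum is attained, because $p_f/d_g$ has no zeros on the circle. Moreover $G_1=G'\oplus I_2$, where $I_2$ acts on $(\xi^{(1)},\xi^{(2)})$. Define $G_2\preceq G_1$ by
\[
X^TG_2X=\tfrac12\big(\xi^{(2)}-\xi^{(1)}\big)^2 .
\]

From the zero state and with $v=0$, one has $\|w^{(1)}\|_2=\|(d_f/d_g)u\|_2$. Subject to $u_0=1$, its minimum is $1$, attained only at $u=d_g/d_f$, where $w^{(1)}=zf$. Hence $B_1^TG_1B_1=1$. Bellman's equation now gives $P_k=G_1$ and $M_k=1$. The optimal trajectories follow $\widetilde A$ and are square summable, so $\widetilde A$ is stable. The game therefore satisfies (H) and is stationary.

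Its strength is at most $1$. Indeed, bounding the terminal cost by the cost of continuing with $u=0$ gives
\[
|\mathcal Gv|^2\le\|g(1-\lambda)v\|_2^2+\|\lambda v\|_2^2=|v|^2 .
\]

\emph{Step 2: the matrix $\Psi$.} Continued optimally beyond $N$, the trajectory defining $U_i$ has $w^{(1)}=z^{i+1}f$ and $w^{(2)}=0$. Continue the trajectory defining $\mathcal G_k$ with $u=0$. By (\ref{squares}) on $[N,\infty)$, the terminal term of $U_i^T\mathcal G_k$ equals the inner product of these continuations. The polarized form of (\ref{lossless}) then gives
\[
U_i^T\mathcal G_k=\langle z^kg(1-\lambda),z^if\rangle .
\]
So $\Psi_{ik}=t_{k-i}$, where $t_d$ is the Fourier coefficient of $z^{-d}$ in $g(1-\lambda)/f$. In the closed disc, this function has poles only at $s=\nu_j$ with $j$ even. The principal parts are $2c_j\nu_j/(\nu_j-s)$, where
\[
c_j=\frac{\nu_j}{\nu_j+\beta}\,\omega_{j/2}\,\omega_{m-1-j/2},\qquad
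\omega_p=\prod_{i=1}^p\frac{(1-q^{2i-1})(1+q^{2i})}{(1+q^{2i-1})(1-q^{2i})}.
\]
The sign is positive because an even number of nodes lie below $\nu_j$. Each factor of $\omega_p$ is less than $1$. The product formulas of Jacobi and Euler \cite[Chapter 21]{WW},
\[
\vartheta(q)=\prod_{i\ge1}(1-q^{2i})(1+q^{2i-1})^2,\qquad\prod_{i\ge1}(1-q^{2i-1})(1+q^i)=1,
\]
show that $\omega_p$ decreases to $1/\vartheta(q)$. Thus $(1-1/m)\vartheta(q)^{-2}\le c_j\le1$. Replacing $z$ by $1/z$ replaces $s$ by $-s$, so
\[
\psi(z):=\sum_{d\ge1}t_dz^d=\sum_{j\ \rm even}c_j\Big(\frac{2\nu_j}{\nu_j+s}-\frac{2\nu_j}{\nu_j+1}\Big).
\]
In particular,
\begin{equation}\label{psi1}
\|\Psi\|\le\|\psi\|_\infty\le4m,\qquad\psi(1)=\sum_{j\ \rm even}\frac{2c_j}{1+\nu_j}\ge\frac{2m}{\vartheta(q)^2}-4 .
\end{equation}

\emph{Step 3: a slowly varying input.} Let $\chi(z)=\sqrt{1-r^2}\,z/(1-rz)$, a unit vector of $H^2$. On the circle, $|\chi|^2$ is the Poisson kernel of the point $z=r$, at which $s=\sigma$. Also $|s/(\nu+s)|^2=\re[s/(\nu+s)]$ there. Hence, for $\nu\ge\beta$,
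\[
\Big\|\frac s{\nu+s}\chi\Big\|_2^2=\frac\sigma{\nu+\sigma}\le m^{-4}.
\]
Write $[F]$ for the Taylor polynomial of $F$ of degree less than $N$. Telescoping the product $f$, and using $r^{N-1}\le e^{-m}$, we obtain
\begin{equation}\label{approx}
\|f\chi-\chi\|_2,\quad\|\lambda\chi-\chi\|_2,\quad\|\psi\chi-\psi(1)\chi\|_2,\quad\|\chi-[\chi]\|_2\ \le\ \frac2m .
\end{equation}
From here on, identify a vector $v\in\mathbb R^N$ with the time-reversed polynomial $\sum_pv_{N-1-p}z^p$. Then $\Psi[F]=[\psi F]$.

Since $G_1=G'\oplus I_2$, the numbers $\xi_N^{(1)},\xi_N^{(2)}$ are coordinates of $y$. Let $\theta_1,\theta_2$ be the corresponding unit vectors. We may take $\Theta=\theta\theta^T$ with $\theta=(\theta_2-\theta_1)/\sqrt2$. The state equations give
\[
U^T\theta_1=[f\chi],\qquad U^T\theta_2=0,\qquad\mathcal G^T\theta_2=[\lambda\chi].
\]
As $\|f\chi\|_2=1$, it follows that $|(I-UU^T)\theta_1|=\|f\chi-[f\chi]\|_2\le3/m$. Put $a=S^T\theta$ and $b=\Psi^TU^T\theta$. Then $|a|\le1$ and $|b|\le4m$. By (\ref{psi1}) and (\ref{approx}),
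\begin{align}
\sqrt2\,a&=\mathcal G^T\theta_2+O(1/m)=[\chi]+O(1/m),\label{a}\\
\sqrt2\,\langle b,[\chi]\rangle&=-\langle[f\chi],[\psi\chi]\rangle=-\psi(1)+O(1).\label{b}
\end{align}
With (\ref{choice}) and (\ref{psi1}), these estimates yield
\[
K_0:=-a^T(a+b)=\tfrac12\psi(1)+O(1)\ge\kappa-C\log(2+\kappa)>0 .
\]

\emph{Step 4: nonexistence.} Multiply $B_2$ by $\sqrt\varrho$. The game stays stationary and has strength at most $\varrho$. With $\eta=\theta^Ty$, the equilibrium condition (\ref{stationary}) becomes
\begin{equation}\label{scalar}
v=-\sqrt\varrho\,(a+b)\eta,\qquad(1-\varrho K_0)\eta=\theta^Ty^0 .
\end{equation}
Let $x$ have $\xi^{(2)}=1$ and all other coordinates zero. The follower answers $v=0$ with $u=0$, so $\theta^Ty^0=r^N/\sqrt2\ne0$. For $\varrho=1/K_0$, equation (\ref{scalar}) has no solution. Hence $1/\rho_*^s\ge K_0$, as required. The two limiting statements in ii) follow from (\ref{kappa}) and the symmetry of $\kappa$. \hfill$\square$

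\begin{remark}
The choice $R_1=0$ is only a convenience. Replace $Q_1,R_1$ by $Q_1+\varepsilon I,\varepsilon$, and $G_1$ by the corresponding infinite-horizon value. This value decreases to $G_1$ as $\varepsilon\downarrow0$, as one sees by inserting the control that is optimal for $\varepsilon=0$. Since $G_2$ still has rank one, (\ref{scalar}) keeps its form, and $K_0$, $\theta^Ty^0$ and the strength converge to their values above. So the lower bounds also hold with $Q_1,R_1,G_1$ positive definite.
\end{remark}

\subsection{Proof of Theorem \ref{thm-price}}

The upper bound on $L$ follows from (\ref{loss}) and (\ref{sharp}). For $v=0$, one has $\mathcal J(0)\le|y^0|^2\le1$, and $|\gamma|^2\le\varrho$ in (\ref{gap}).

For the lower bound, take the game and initial state of Section \ref{sec-lower}. For $i=2$ only, replace $r$ by $r'\in(0,1)$ in the state equation and in (\ref{lossless}). The game remains stationary, with the same bound on its strength. The matrices $G_1,\Psi$ and the vector $b$ do not change, and $x^TP_0x=1$. As $r'\to1$ with $N$ fixed, $\mathcal G^T\theta_2\to0$ and $\theta^Ty^0=(r')^N/\sqrt2\to1/\sqrt2$.

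For $r'$ close enough to $1$, the first equality in (\ref{a}) gives $|a|=O(1/m)$. So now $K_0=O(1)$. Since $\varrho\to0$, (\ref{scalar}) gives $\eta^2=\frac12+o(1)$. By (\ref{choice}), (\ref{psi1}) and (\ref{b}), $|b|^2\ge(2-o(1))\kappa^2$. Finally, (\ref{gap}) with $\gamma=-\sqrt\varrho\,\eta b$ shows that
\[
\mathcal J(v^*)-\min\mathcal J\ge\frac{\varrho\eta^2|b|^2}{1+\varrho}\ge(1-o(1))\varrho\kappa^2 .
\]
This is the required lower bound. \hfill$\square$

\section{Numerical Example}\label{sec-example}

The games of Section \ref{sec-lower} need very long horizons, and this is unavoidable. By Theorem \ref{thm-general}, $\rho\le0.23$ guarantees an equilibrium in every dimension as long as $N\le10^6$. With a stronger leader, the mechanism behind (\ref{scalar}) appears in two periods.

\begin{example}
Let $N=2$, $x=(-1,0)^T$, $R_1=1$, $W_2=w>0$, $G_1=I$ and
\[
A=\begin{pmatrix}1&-1\\1&-3\end{pmatrix},\quad B_1=\begin{pmatrix}1\\0\end{pmatrix},\quad
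B_2=\begin{pmatrix}4\\1\end{pmatrix},\quad G_2=\begin{pmatrix}0&0\\0&1\end{pmatrix},
\]
with the other weights zero. Find the equilibrium.
\end{example}

\emph{Solution.} Under the follower's response,
\[
X_2=\begin{pmatrix}3&1\\1&2\end{pmatrix}^{-1}\begin{pmatrix}3v_0+4v_1\\2+v_0+v_1\end{pmatrix}.
\]
The leader pays for the second coordinate $\eta=(6-v_1)/5$. An anticipated increase of $v_1$ therefore lowers $\eta$. An unanticipated increase at date $1$ raises $\eta$ one for one, because $u_1$ cannot affect this coordinate. So the equilibrium conditions are $v_0=0$ and $wv_1+\eta=0$, that is,
\[
(5w-1)v_1=-6 .
\]
There is no equilibrium for $w=1/5$. For $w=1$, the equilibrium has $v_1=-3/2$ and costs the leader $9/2$. Staying idle costs $36/25$, and the precommitted choice $v_1=3/13$ costs $18/13$. \hfill$\square$

\section{Conclusion}\label{sec-conclusion}

No positive bound on the leader's strength guarantees a time-consistent open-loop equilibrium in all dimensions and over all horizons. For stationary games satisfying (H), the critical strength has been determined asymptotically, together with the worst loss well below it. For arbitrary terminal weights, a gap of at most a factor $1.181$ remains when $n$ is comparable to $\log N$. Whether the theta-function law is exact there too is left open.

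\end{document}
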